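# Robust Pricing of a New Durable Good: A Contamination Threshold for the Coase Conjecture Under Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist launches a durable good, cannot commit to future prices, and faces a forward-looking consumer. Market research gives a continuous, strictly increasing distribution $F$ for her valuation on $[v_L,v_H)$, but with probability $\varepsilon$ the valuation comes from an arbitrary distribution. As in Handel and Misra (2015), the firm minimizes, in each period, its maximum regret over the remaining periods relative to the first best. We find the level of ambiguity $\varepsilon^*$ at which the Coase conjecture breaks down. With a common discount factor, frequent price changes, and a long horizon, (1) if $\varepsilon<\varepsilon^*$, the effective launch price tends to $v_L$ in every equilibrium; (2) if $\varepsilon>\varepsilon^*$, it stays bounded away from $v_L$ in every equilibrium in which demand responds continuously to price, and such equilibria exist for every finite horizon; and (3) if $\varepsilon>1/2$ and $F$ has a density with $(1-\varepsilon)vf(v)<\varepsilon$, the finite-horizon price path is unique, does not depend on $F$, and converges to gradual skimming from the price $(v_H^2+v_L^2)/(2v_H)$. For uniform $F$ the threshold is $v_L/v_H$.

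*Keywords*: ambiguity; minimax regret; durable goods; Coase conjecture; price skimming

> *"…in the twinkling of an eye."*
> —Coase (1972), on how quickly a durable good monopolist loses its market power

## 1. Introduction

### 1.1. Overview

Consider a firm launching a new durable good. It would like to skim the market by selling first to consumers with high valuations and cutting the price later. Consumers foresee the cuts and can wait for them. Coase (1972) argued that when prices can be changed quickly, this waiting forces the launch price down to the lowest valuation in the market. Fudenberg et al. (1985) and Gul et al. (1986) proved the conjecture when that valuation exceeds cost, under a mild condition on the lower tail of demand. The same force limits skimming in marketing models with forward-looking consumers (Besanko and Winston 1990, Nair 2007).

These models give the firm a single prior, which is a demanding assumption for a product that has never been sold. Handel and Misra (2015) propose an alternative. Their firm knows only a set of feasible demand curves, cannot commit, and sets each price to minimize its maximum regret from that period onward. They solve a two-period model with a nonstorable good and nonstrategic consumers, and they leave temporal price discrimination open.

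We take up that problem. Does the Coase conjecture hold for a firm that doubts its prior, and if so, how much doubt can it tolerate?

### 1.2. Robust Pricing Without Commitment

Bergemann and Schlag (2008, 2011) study minimax regret pricing in one period. Caldentey et al. (2017) add time and strategic consumers, with a seller who commits to the price path.

Earlier work on robust sellers without commitment has tended to confirm Coase. Besanko et al. (2016) obtain a Coasian outcome for a seller with a worst-case profit objective. Libgober and Mu (2023) study a seller who is uncertain about how the buyer learns. When the lowest valuation exceeds cost, their solution is payoff equivalent to a classical Coasian one.

The closest paper is Kostadinov (2025). His seller minimizes *lifetime* regret, measured against the best counterfactual payoffs available in the game. As offers become frequent, the good sells at once at the lowest valuation. We use the criterion of Handel and Misra, under which regret looks only forward and is measured against the first best. The criteria differ, so our results do not contradict his. Hayashi (2011) and Schlag and Zapechelnyuk (2021) develop related notions of sequential rationality under regret.

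The conjecture is known to fail for other reasons. These include reputation when the lowest valuation equals cost (Ausubel and Deneckere 1989), finitely many buyers (Bagnoli et al. 1989), outside options (Board and Pycia 2014), and adverse selection (Deneckere and Liang 2006). The last is formally related to our model, as §2.3 explains.

### 1.3. Contributions

We give the firm an $\varepsilon$-contaminated prior (Berger and Berliner 1986). This class runs from the Bayesian model at $\varepsilon=0$ to complete ambiguity at $\varepsilon=1$. Our main result, Theorem 1, identifies the threshold

$$\varepsilon^*=\inf_{v_L<k\le v_H}\frac{v_LF(k)}{v_LF(k)+k-v_L}.\tag{1}$$

With a common discount factor, the Coase conjecture holds in every equilibrium when $\varepsilon<\varepsilon^*$. When $\varepsilon>\varepsilon^*$, it fails in every equilibrium in which demand responds continuously to price. Such equilibria exist for every finite horizon. Neither direction assumes stationarity. To our knowledge, this is the first result that locates the amount of ambiguity at which the conjecture fails.

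Three further results describe pricing when it fails.

- Theorem 2 solves the game exactly when $\varepsilon$ exceeds one half and is large relative to the density of $F$. For a finite horizon, or an infinite one with $v_L>0$, there is a unique price path, and it ignores the market research.
- Theorem 3 treats, for the same horizons, a firm that knows nothing about the lower tail of demand. This covers the segment information of Handel and Misra. No equilibrium is then Coasian.
- Theorem 4 allows unequal patience and randomized prices, under complete ambiguity and an infinite horizon. It gives the firm a revenue guarantee governed by the square roots of the two discount rates.

Section 2 presents the model and reduces each pricing decision to a static one. Section 3 states the results, and §4 concludes. Proofs of the theorems are in the appendix.

## 2. Durable Good Pricing Under Ambiguity

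### 2.1. Model Setup and Informational Assumptions

A firm with zero cost sells to a consumer who wants one unit. She knows her valuation $v\in[v_L,v_H)$, where $0\le v_L<v_H$. There are $T\le\infty$ periods. Both parties have discount factor $\delta\in(0,1)$, and we write $s=1-\delta$.

In each period the firm posts a price in $[v_L,v_H]$, and the consumer buys or waits. The price is a deterministic function of the public history. That history includes a public random signal drawn at the start of each period. The signal lets the firm mix among prices that are each optimal, as the seller does off the equilibrium path in Gul et al. (1986).

Market research supplies a continuous, strictly increasing distribution function $F$ with $F(v_L)=0$ and $F(v_H)=1$. For a given $\varepsilon\in[0,1]$, the feasible priors are

$$\Psi=\{(1-\varepsilon)F+\varepsilon H:\ H\text{ is any distribution on }[v_L,v_H)\}.$$

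We write $G=(1-\varepsilon)F$. After a refusal the firm updates each prior by Bayes' rule and discards those that have been contradicted.

### 2.2. Equilibrium

The consumer buys at price $p$ if and only if $v-p$ is at least her discounted surplus from waiting optimally. That surplus is $\delta$-Lipschitz in $v$, so higher types buy first. The remaining types therefore form an interval $[v_L,k)$, and we call $k$ the *state*.

A price induces a *cutoff* $y\in[v_L,k]$: types in $[y,k)$ buy, and $y$ is the next state. The price $v_L$ induces $y=v_L$ and ends the game. The price $v_H$ induces $y=k$.

Let $\pi(v)$ be the expected revenue from type $v$, discounted to the current period. An informed firm would sell at once for $v$, so regret is $R(v)=v-\pi(v)$. The maximum of expected regret over the updated priors is

$$\frac{\int_{v_L}^kR\,dG+\varepsilon\sup_{v<k}R(v)}{G(k)+\varepsilon}.\tag{2}$$

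Here and below, suprema over $v$ are restricted to $v\ge v_L$.

An *equilibrium* is a pair of strategies such that, at every history with $k>v_L$, the consumer behaves as above and the firm's price minimizes (2), given the consumer's strategy and the firm's own later behavior. It is *regular* if, at every history, the cutoff is a continuous function of the current price. Regularity places no other restriction on how play depends on the past.

The model also describes a unit mass of consumers whose distribution lies in $\Psi$, if the firm does not observe sales during the season. Its maximum regret is then the numerator of (2). When $\varepsilon=1$, observed sales would only rescale this objective, so our equilibria remain equilibria when sales are observed.

### 2.3. A Static Representation

Fix an equilibrium, a history with state $k$, and a current price, which may be a deviation. Let $k_1\ge k_2\ge\cdots$ be the cutoffs from the current period on, held constant once the game ends. Write $\langle z\rangle$ for the point mass at $z$. The *outcome* is the probability measure

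$$\nu=\mathbb E\sum_{j\ge1}s\delta^{j-1}\langle k_j\rangle .$$

Its mean $q(\nu)$ is the *effective price*.

If the current cutoff is $y$, then $\nu=\langle y\rangle$ in the last period or when $y=v_L$. Otherwise

$$\nu=s\langle y\rangle+\delta\nu',\tag{3}$$

where $\nu'$ is next period's equilibrium outcome, averaged over the signal.

The first lemma says that the continuation is equivalent to one random take-it-or-leave-it price drawn from $\nu$. It is the familiar envelope argument (Stokey 1979, Myerson 1981).

**Lemma 1.** *For $v<k$, the consumer's surplus is $\int(v-z)^+d\nu(z)$, and $\pi(v)=\int_{[v_L,v]}z\,d\nu(z)$. The posted price is at least $q(\nu)$, with equality if some type buys in the current period.*

*Proof.* Type $v$ buys in the first period $j$ with $k_j\le v$. Her expected discount factor at purchase is thus $x(v)=\nu([v_L,v])$. Her optimal surplus $U$ is convex and Lipschitz in $v$, has subgradient $x(v)$, and vanishes at $v_L$. Hence $U(v)=\int_{v_L}^vx$ and $\pi(v)=vx(v)-U(v)$, which give both formulas. Letting $v\uparrow k$ in $U(v)\ge v-p$ gives $p\ge q(\nu)$. A type who buys now lies weakly above the support of $\nu$, so she pays $p=\pi(v)=q(\nu)$. □

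We write $q_1$ for the equilibrium effective price in period 1. Our bounds on it hold for every realization of the first signal. Because $q_1-v_L=\int_{v_L}^{v_H}(1-x(v))\,dv$, it measures delay as well as markup. The *Coase conjecture* is the statement that $q_1\to v_L$ as $\delta\to1$ and $\delta^T\to0$.

To express the firm's objective in terms of $\nu$, define

$$Z(z)=v_LG(z)-\varepsilon(z-v_L),$$

$$g_k(z)=(z-v_L)\,[G(k)-G(z)]-Z(z),$$

$$d_k(\nu)=\sup_{v<k}\Big\{\int_{(v,k]}z\,d\nu(z)-(k-v)\Big\}.$$

**Lemma 2.** *At state $k$, minimizing (2) is equivalent to maximizing*

$$Y_k(\nu)=\int g_k\,d\nu-\varepsilon d_k(\nu).$$

*The function $d_k$ is nonnegative and convex, and $g_k(z)\le z-v_L$. Every equilibrium outcome satisfies*

$$0\le Y_k(\nu)\le\int g_k\,d\nu\le q(\nu)-v_L.\tag{4}$$

*If $v_L<y\le k$ and $\nu'$ is supported on $[v_L,y]$, then*

$$[(1+s)y-k]^+\le d_k\big(s\langle y\rangle+\delta\nu'\big)\le[(1+s)y-k+\delta d_y(\nu')]^+.\tag{5}$$

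*Proof.* By Lemma 1,

$$\int_{v_L}^k\pi\,dG=\int z[G(k)-G(z)]\,d\nu,\qquad \sup_{v<k}R(v)=k-q(\nu)+d_k(\nu).$$

Also $g_k(z)=(z-v_L)(G(k)+\varepsilon)-zG(z)\le z-v_L$. Substituting shows that the numerator of (2) is a constant minus $Y_k(\nu)$.

The function $d_k$ is a supremum of affine functions of $\nu$, and letting $v\uparrow k$ shows that it is nonnegative. The firm can always charge $v_L$, which yields $Y_k(\langle v_L\rangle)=0$. This proves (4).

For (5), the expression defining $d_k$ is negative when $v\ge y$. When $v<y$, it equals

$$(1+s)y-k+\delta\int_{(v,y]}z\,d\nu'-(y-v).$$

Letting $v\uparrow y$ gives the lower bound. Using $y-v\ge\delta(y-v)$ gives the upper bound. □

Suppose $G$ has a positive density. Up to a constant, $\int g_k\,d\nu$ is then the profit of a Bayesian firm whose cost of serving type $v$ is $\varepsilon/G'(v)$. Ambiguity thus acts like the type-dependent cost in Deneckere and Liang (2006), and the condition $Z\ge0$ parallels their static incentive constraint. The term $\varepsilon d_k$ has no counterpart there. By (5), it penalizes the firm whenever the state falls by a factor smaller than $1+s$ without ending the game.

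## 3. Dynamic Pricing Without Commitment

### 3.1. The Threshold for the Coase Conjecture

**Theorem 1 (Ambiguity Threshold).** *Let $\varepsilon^*$ be given by (1).*

*(a) If $\varepsilon<\varepsilon^*$, there is a constant $C$, depending only on $v_H$ and $\varepsilon^*-\varepsilon$, such that every equilibrium satisfies*

$$q_1\le v_L+C\,(1-\delta+\delta^{T-1}).$$

*(b) Along any sequence of regular equilibria with $\delta\to1$ and $\delta^T\to0$,*

$$\liminf q_1\ \ge\ v_L+\frac1{v_H}\int_{v_L}^{v_H}\big[\varepsilon(z-v_L)-(1-\varepsilon)v_LF(z)\big]^+dz.\tag{6}$$

*The integral is positive if and only if $\varepsilon>\varepsilon^*$.*

*(c) A regular equilibrium exists for every $\varepsilon$, every $\delta$, and every finite $T$.*

*Proof.* See §§A.1–A.3. □

To see where the threshold comes from, suppose all prices are close to $v_L$ and the firm inserts one more period of screening near the top of $[v_L,k)$. The highest types then pay about $s(k-v_L)$ more. The worst-case prior places the ambiguous mass $\varepsilon$ on exactly these types, because they are the most underpriced. The cost is a one-period delay in collecting $v_L$ from the mass $G(k)$. The net gain is about $-sZ(k)$, and it is positive at some state exactly when $\varepsilon>\varepsilon^*$.

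A Bayesian firm with an atom at the top would lose this motive as soon as that type had been served. Under ambiguity, a refusal only moves the worst case to the top of the remaining interval, so the motive returns in the next period.

Two special cases are simple. If $F$ is uniform, then $\varepsilon^*=v_L/v_H$, and the right side of (6) is $v_L+(\varepsilon-\varepsilon^*)^+(v_H-v_L)/2$. If $v_L=0$, then $\varepsilon^*=0$, and the right side is $\varepsilon v_H/2$ for every $F$.

### 3.2. Skimming When Ambiguity Is Large

Define the *skimming rule* as follows. At state $k$, induce the cutoff $\max\{v_L,k/(2-\delta)\}$. In the last period, induce $\max\{v_L,k/2\}$ instead. By Lemma 1, its cutoffs $k_t$ and prices $p_t$ are related by

$$p_t=(1-\delta)\sum_{j\ge0}\delta^jk_{t+j}.$$

Let $Q_n(k)$ be the price the rule charges at state $k$ with $n\le\infty$ periods left, counting the current one.

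**Theorem 2 (Unique Skimming Path).** *Suppose that $\varepsilon=1$, or that $\varepsilon>1/2$ and $F$ has a density with $(1-\varepsilon)vf(v)<\varepsilon$ for all $v$. Suppose also that $T$ is finite, or that $T=\infty$ and $v_L>0$. Then an equilibrium exists, and every equilibrium follows the skimming rule at every history. In particular:*

*(a) If $v_L=0$, then $p_t=\tfrac12v_H(2-\delta)^{-(t-1)}$ for every $\delta$ and every finite $T$.*

*(b) Let $\delta=e^{-r\Delta}$, with $\Delta\to0$ and $T\Delta\to\infty$. At calendar time $\tau$, the state and the price converge to*

$$k(\tau)=\max\{v_L,v_He^{-r\tau}\},\qquad p(\tau)=\frac{k(\tau)^2+v_L^2}{2k(\tau)}.$$

*Proof.* See §A.4. □

The rule balances two regrets in each period: underpricing the highest type who buys, and delaying the highest type who waits. The objective has a kink at this balance. Under the stated conditions, the research is too weak to move the firm off the kink.

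When $v_L=0$, the launch price is $v_H/2$. This is the static minimax regret price in Lemma 1 of Handel and Misra (2015). It does not fall, however patient the consumer is and however many price cuts she expects.

### 3.3. Other Forms of Ex Ante Information

With $\varepsilon<1$, a contaminated prior assures the firm of some mass near $v_L$. This assurance is what allows a positive threshold. We now show what happens without it.

Let $\Psi$ be any set of priors, and let $\Psi_k$ be the set of their conditionals on $[v_L,k)$. The firm minimizes $\sup_{\mu\in\Psi_k}\int R\,d\mu$. For $a\in(v_L,v_H]$, say that the firm is *ignorant below $a$* if

1. for $v_L<k\le a$, the set $\Psi_k$ contains every distribution on $[v_L,k)$; and
2. for $k>a$, $\ \sup_{\mu\in\Psi_k}\int v\,d\mu=\sup_{\mu\in\Psi_k}\int\max\{v,a\}\,d\mu$.

**Theorem 3 (Ignorance of the Lower Tail).** *Suppose the firm is ignorant below $a$. Suppose $T$ is finite, or $T=\infty$ and $v_L>0$. Then every equilibrium, regular or not, has $q_1\ge Q_T(a)\ge a/2$. As $\delta\to1$ and $\delta^T\to0$,*

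$$Q_T(a)\to v_L+\frac{(a-v_L)^2}{2a}.$$

*Proof.* See §A.5. □

*Segment information.* Following Handel and Misra, suppose the firm knows the distribution $\Gamma$ of an upper bound $h\in[a,v_H]$, and otherwise knows only that $v\in[v_L,h)$. Any distribution on $[v_L,a)$ is feasible, which gives condition 1. Moving all mass below $a$ to just under $a$ preserves feasibility, which gives condition 2. The launch price is therefore at least half the smallest upper bound. Section A.3 shows that an equilibrium exists for every finite $T$.

*Total variation neighborhoods.* Let $\Psi$ contain all priors within total variation distance $\eta\in(0,1)$ of $F$, and let $F(a)=\eta$. The mass below $a$ can be rearranged freely, which gives condition 1. For $k>a$, the distribution function of each $\mu\in\Psi_k$ is at least $[F(v)-\eta]^+/F(k)$ at every $v<k$. This bound is approached by moving the mass below $a$ to just under $k$, which gives condition 2. So no equilibrium is Coasian, however small $\eta$ is. We do not prove existence for this example.

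### 3.4. Unequal Patience and Randomized Prices

Let the firm and the consumer have discount factors $\delta_S,\delta_B\in(0,1)$, with regret computed using $\delta_S$. Put

$$s=1-\delta_S,\qquad b=1-\delta_B,\qquad w=\frac{\sqrt s}{\sqrt s+\sqrt b}.$$

We also consider a firm that can hedge: it chooses a price lottery and evaluates regret in expectation over its own draw.

**Theorem 4 (Square Root Rule).** *Let $\varepsilon=1$ and $T=\infty$. Whether or not the firm can hedge, its maximum regret is at most $wk$ at every history with state $k$ in every equilibrium. Its expected discounted revenue from type $v$ is therefore at least $v-wv_H$. If $v_L=0$ and the firm cannot hedge, the regret bound is attained by an equilibrium with*

$$p_t=(1-w)\,v_H\,\big(1+\sqrt{sb}\,\big)^{-(t-1)}.$$

*Proof.* See §A.6. □

With discount rates $r_S$ and $r_B$ and frequent price changes, this path converges to

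$$p(\tau)=\frac{\sqrt{r_B}}{\sqrt{r_B}+\sqrt{r_S}}\;v_H\,e^{-\sqrt{r_Br_S}\,\tau}.$$

Relative patience sets the launch price. The geometric mean of the two rates sets the speed of the markdowns.

### 3.5. Numerical Example and Summary of Results

Return to the contaminated prior with a common discount factor, and let $F$ be uniform on $[2,18)$. Then $\varepsilon^*=1/9$, and Theorem 2 applies for $\varepsilon>9/17$.

**Table 1. Limiting Launch Price When $F$ Is Uniform on $[2,18)$**

| Ambiguity | Equilibria covered | Effective launch price | Trade |
|---|---|---|---|
| $\varepsilon<1/9$ | All | $2$ | Immediate |
| $\varepsilon>1/9$ | Regular | At least $2+8(\varepsilon-1/9)$ | Some types are delayed |
| $\varepsilon>9/17$ | All | $82/9\approx9.1$ | Gradual, ending at time $(\ln 9)/r$ |

Suppose the research is in fact correct. A firm that trusts it earns $2$ in the limit. A firm with $\varepsilon>9/17$ earns $(v^2+4)/36$ from type $v$, or about $3.48$ on average. A Bayesian firm that could commit would earn about $5.06$. Doubting correct research thus recovers nearly half the value of commitment, because the consumer knows that the doubting firm will cut its price slowly.

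## 4. Conclusion

Under forward-looking minimax regret with a contaminated prior, the Coase conjecture survives any contamination below $\varepsilon^*$. Above that level it fails in every regular equilibrium. Under the stronger conditions of Theorem 2, gradual skimming is the only equilibrium outcome, even though the firm has no commitment power and the consumer is fully strategic.

The analysis has four limitations. First, we do not settle the boundary case $\varepsilon=\varepsilon^*$. Second, between the threshold and the range of Theorem 2, we bound the launch price in regular equilibria but do not derive the whole path or exclude irregular Coasian equilibria. Third, for an infinite horizon we prove existence only in the cases constructed in Theorems 2 and 4. Fourth, a firm with partial information that observed aggregate sales could learn how much ambiguous demand remains. Its threshold would then change over the season, and we leave that model to future work.

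## Appendix

### A.1. Proof of Theorem 1(a)

Let $c=\varepsilon^*-\varepsilon>0$. By (1),

$$Z(z)=v_LF(z)-\varepsilon\,[v_LF(z)+z-v_L]\ge c\,(z-v_L).$$

Choose $v_L=a_0<a_1<\dots<a_N=v_H$ with $N=\lceil2/c\rceil$ and $G(a_{i+1})-G(a_i)\le c/2$. As in the classical proofs, we work upward from the lowest valuation.

For a history with $n\le\infty$ periods remaining *after* the current one, put $e_n=s+\delta^n$. We claim that there are constants $C_i$ such that, at every history with state at most $a_i$, the equilibrium outcome satisfies

$$q(\nu)-v_L\le C_ie_n.$$

This is trivial for $i=0$ with $C_0=0$. Assume it for $i$, and take a history with state $k\in(a_i,a_{i+1}]$. Write $q(\nu)-v_L=A+B$, where

$$A=\int_{[v_L,a_i]}(z-v_L)\,d\nu,\qquad B=\int_{(a_i,k]}(z-v_L)\,d\nu.$$

*Step 1. Bounding $A$.* Suppose type $a_i$ waits $j$ periods and then pays $p$. By Lemma 1, $A=\mathbb E[\delta^j(p-v_L)]$, where the integrand is zero if she never buys.

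When she buys, the cutoff is at most $a_i$. If $j<n$, then Lemma 1, (3), and the induction hypothesis give

$$p-v_L\le sv_H+\delta C_ie_{n-j-1}.$$

If $j=n$, then $p-v_L\le v_H$. Since $\delta^{j+1}e_{n-j-1}\le e_n$, both cases give $\delta^j(p-v_L)\le(v_H+C_i)e_n$. Hence $A\le(v_H+C_i)e_n$.

*Step 2. Bounding $B$.* For $z\in(a_i,k]$ we have $G(k)-G(z)\le c/2$, so $g_k(z)\le-\frac c2(z-v_L)$. Elsewhere $g_k(z)\le z-v_L$. By (4), $0\le A-\frac c2B$.

The claim follows with $C_{i+1}=(1+2/c)(v_H+C_i)$. Take $C=C_N$ and $n=T-1$. □

### A.2. Proof of Theorem 1(b)

Fix a regular equilibrium. Let $\underline Y_t(k)$ be the infimum of the equilibrium value of $Y_k$ over period-$t$ histories with state $k$. By (4), it is nonnegative.

Take a history in period $t<T$ with state $k$, and take $y$ with $v_L<y\le k/(1+s)$. By regularity and the intermediate value theorem, some price induces the cutoff $y$. Its outcome is $\nu=s\langle y\rangle+\delta\nu'$, where $\nu'$ is an average of equilibrium outcomes at state $y$.

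By (5), $d_k(\nu)\le\delta d_y(\nu')$. Also $g_k\ge g_y$ on $[v_L,y]$, and $g_y(y)=-Z(y)$. Thus $Y_k(\nu)\ge-sZ(y)+\delta Y_y(\nu')$. The function $Y_y$ is concave, and the equilibrium price does at least as well as this deviation. Therefore

$$\underline Y_t(k)\ge-sZ(y)+\delta\,\underline Y_{t+1}(y).\tag{7}$$

Let $z_j=v_H(1+s)^{-j}$. Let $Z^-=\max\{-Z,0\}$ on $[v_L,v_H]$, extended by zero below $v_L$. Starting from $k=v_H$, apply (7) successively to those $z_j$ with $1\le j\le T-1$ and $Z^-(z_j)>0$. Each such $z_j$ is used no later than period $j$. With (4), this gives

$$q_1-v_L\ge\underline Y_1(v_H)\ge\sum_{j=1}^{T-1}s\delta^{j-1}Z^-(z_j).$$

If there are infinitely many terms, the inequality follows by applying the argument to each partial sum.

Let $J$ have the geometric distribution $\Pr(J=j)=s\delta^{j-1}$. As $\delta\to1$, $J\ln(1+s)$ converges in distribution to a standard exponential variable. Hence

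$$z_J\ \text{converges in distribution to the uniform law on }[0,v_H].\tag{8}$$

The function $Z^-$ is bounded and continuous, and $\Pr(J\ge T)=\delta^{T-1}\to0$. The sum therefore converges to $v_H^{-1}\int Z^-$, which proves (6).

Finally, $Z(k)<0$ exactly when $\varepsilon$ exceeds the ratio in (1) at $k$. By continuity, $\int Z^->0$ if and only if $\varepsilon>\varepsilon^*$. □

### A.3. Proof of Theorem 1(c)

A *menu* is a family $(y(p),\nu_p)$, indexed by $p$ in an interval $[v_L,\bar p]$, with three properties:

- $y$ is continuous and nondecreasing, with $y(v_L)=v_L$ and $y(\bar p)=v_H$;
- $\nu_p$ is a probability measure on $[v_L,y(p)]$ with mean $p$;
- $\nu_p$ increases with $p$ in first-order stochastic dominance.

We prove the following by induction on the number of periods $n$.

**Claim.** *There is a menu with the following property. For each cap $c\in(v_L,\bar p]$, the $n$-period game starting at state $y(c)$ has strategies under which (i) a first price $p$ induces the cutoff $y(\min\{p,c\})$ and the outcome $\nu_{\min\{p,c\}}$, (ii) the consumer behaves optimally, and (iii) play from the second period on is a regular equilibrium.*

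For $n=1$, take $y(p)=p$ and $\nu_p=\langle p\rangle$. Now assume the claim for $n$.

*Step 1. The objective along the menu.* For $u>v_L$, define

$$M_p(u)=\sup_{v<u}\Big\{v+\int_{(v,\infty)}z\,d\nu_p(z)\Big\}.$$

By Lemma 1, at a state $k\ge y(p)$ the firm maximizes

$$\Phi(p,k)=p\,(G(k)+\varepsilon)-\int zG(z)\,d\nu_p-\varepsilon M_p(k).$$

The measures $\nu_p$ are ordered, so the $L^1$ distance between their distribution functions equals the difference of their means. Hence $p\mapsto\nu_p$ is weakly continuous. The function $z\mathbf 1\{z>v\}$ is nondecreasing and lower semicontinuous. It follows that $M_p(u)$ is nondecreasing and lower semicontinuous in $p$, and hence left continuous in $p$. It is also 1-Lipschitz in $u$.

For $u'>u\ge y(p)$,

$$M_p(u')-M_p(u)=[u'-M_p(u)]^+,$$

which is nonincreasing in $p$.

Consequently $\Phi$ is upper semicontinuous and left continuous in $p$. It is continuous in $k$, uniformly in $p$. It has increasing differences in $(p,k)$ where $y(p)\le k$.

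*Step 2. Optimal prices.* Let $m(c)$ be the largest maximizer of $\Phi(\cdot,y(c))$ on $[v_L,c]$, and set $m(v_L)=v_L$. The function $m$ is nondecreasing, by the usual argument (Topkis 1978). Indeed, if $c<c'$ and $m(c)>m(c')$, increasing differences would make $m(c)$ a maximizer at $c'$ as well, a contradiction.

The one-sided limits $m(c-)$ and $m(c+)$ are also maximizers at $c$. By upper semicontinuity in $p$ and uniform continuity in $k$, each does at least as well as every $p<c$. Left continuity extends the comparison to $p=c$. At an endpoint of $[v_L,\bar p]$, we set the missing limit equal to $m(c)$.

*Step 3. The next menu.* For $c\in[v_L,\bar p]$ and $\lambda\in[0,1]$, form the measure

$$s\langle y(c)\rangle+\delta\big[\lambda\nu_{m(c+)}+(1-\lambda)\nu_{m(c-)}\big].$$

Its mean is $p=sy(c)+\delta\rho$, where $\rho=\lambda m(c+)+(1-\lambda)m(c-)$.

The measure, $y(c)$, and $\rho$ are all nondecreasing in the lexicographic order on $(c,\lambda)$. The means fill an interval starting at $v_L$. Two pairs with the same mean therefore have the same measure and the same $y(c)$. Call these $\tilde\nu_p$ and $\tilde y(p)$. The function $\tilde y$ is nondecreasing, $(1/s)$-Lipschitz, and onto $[v_L,v_H]$. So $(\tilde y,\tilde\nu)$ is a menu.

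*Step 4. Strategies.* Fix a cap $\tilde c$ in the new menu. After a price $p$, select a pair $(c,\lambda)$ whose mean is $\hat p=\min\{p,\tilde c\}$, with $\lambda=0$ if $m$ is continuous at $c$. Any such selection is monotone in $c$ and hence measurable.

From the next period on, use the $n$-period strategies with cap $c$. The signal selects the price $m(c+)$ with probability $\lambda$, and $m(c-)$ otherwise. Both are optimal by Step 2.

By Lemma 1 and the continuity of surplus in $v$, waiting is worth $\delta(y(c)-\rho)=y(c)-\hat p$ to type $y(c)$. If $p\le\tilde c$, she is indifferent, so $y(c)$ is the cutoff. If $p>\tilde c$, then $y(c)$ is the current state and every remaining type waits. This proves the claim for $n+1$.

To finish, take $n=T$, the cap $\bar p$, and the first price $m(\bar p)$. At every history the cutoff has the form $y(\min\{p,c\})$, so the equilibrium is regular. □

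*Segment information.* In the first example of §3.3, the maximum regret at state $k$ is $\int\sup_{v<\min\{h,k\}}R(v)\,d\Gamma(h)$. The reason is that segments with $h>k$ admit the largest regret, so the worst case keeps all of them in the market. The firm thus maximizes

$$\Phi(p,k)=p-\int M_p(\min\{h,k\})\,d\Gamma(h).$$

This function has the properties listed at the end of Step 1, so Steps 2–4 apply unchanged.

### A.4. Proof of Theorem 2

*Step 1. Properties of the rule.* Let $\nu^n_k$ be the rule's outcome at state $k$ with $n$ periods left. Its mean is $Q_n(k)$. Every cutoff is nondecreasing in $k$, so $\nu_k^n$ increases stochastically with $k$.

The function $Q_n$ is $\frac12$-Lipschitz. This is clear for $n=1$, and it follows by induction from (3) because $(s+\delta/2)/(1+s)=1/2$.

Also $d_k(\nu^n_k)=0$. For $n=1$, this holds because $d_k(\langle v_L\rangle)=0$ and $d_k(\langle y\rangle)=[2y-k]^+$ for $y>v_L$. For larger $n$, it follows from (5).

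When $v_L>0$ the rule ends within a bounded number of periods, so all three properties hold for $n=\infty$ as well.

*Step 2. The best current cutoff.* Suppose $n\ge2$ and the rule is followed from the next period on. The cutoff $y$ then has outcome and effective price

$$\nu_y=s\langle y\rangle+\delta\nu_y^{n-1},\qquad P(y)=sy+\delta Q_{n-1}(y).$$

The function $P$ is continuous and strictly increasing, with slope at most $(1+s)/2$. By Lemma 1, a price $p<P(k)$ induces the cutoff $P^{-1}(p)$, and any other price induces the cutoff $k$. So the firm chooses $y\in[v_L,k]$.

By (5), $d_k(\nu_y)=[(1+s)y-k]^+$ for $y>v_L$. At $y=v_L$ it is zero. Under our assumptions, for almost every $z\le k$,

$$g_k'(z)=G(k)-G(z)+\varepsilon-zG'(z)\in(0,1].$$

The measures $\nu_y$ are ordered. Hence $\int g_k\,d\nu_y$ is strictly increasing in $y$, and its increments are at most those of $P$.

Since $(1+s)/2<\varepsilon(1+s)$, the objective $Y_k(\nu_y)$ is strictly increasing up to

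$$y^*=\max\{v_L,k/(1+s)\}$$

and strictly decreasing after it. In the last period $\nu_y=\langle y\rangle$ and $P(y)=y$, and the same argument applies with $s$ replaced by 1.

For finite $T$, backward induction now shows that every equilibrium follows the rule. For either horizon, the rule and the cutoffs just described form an equilibrium. The firm's optimality has just been shown. The consumer's follows from single crossing, because each interior cutoff type is indifferent between buying in two successive periods.

*Step 3. Uniqueness when $T=\infty$ and $v_L>0$.* Write $Q=Q_\infty$, and let $\eta=sv_L/3$. Suppose the rule is followed at all histories with state at most $\ell$, which holds vacuously for $\ell=v_L$. We show that it is followed at all histories with state in the band $(\ell,\ell+\eta]$. Finitely many repetitions then reach $v_H$.

Let $\underline q$ be the infimum of the equilibrium effective price over histories in the band, and let $u=s\ell+\delta\underline q$. Any price that induces a cutoff in the band has effective price at least $u$, and so is itself at least $u$. Thus every price $p<u$ induces a cutoff $y\le\ell$, with $P(y)=p$ and outcome $\nu_y$.

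By Step 2, the equilibrium effective price at a state $k$ in the band is then at least $\min\{u,Q(k)\}$, since otherwise a slightly higher price would be better. Hence

$$\underline q\ge\min\{s\ell+\delta\underline q,\ Q(\ell)\}.$$

Because $\ell\ge Q(\ell)$, this implies $\underline q\ge Q(\ell)$, and so $u\ge P(\ell)$.

The rule's cutoff $y^*$ is either $v_L$ or strictly below $\ell$. In both cases the firm can induce it. By Step 2, any equilibrium move from the band to a cutoff at most $\ell$ is the rule's move.

Now suppose that at some state $k$ in the band, the equilibrium cutoff stays in the band. Its outcome $\nu$ puts mass $\theta\ge s$ on $(\ell,k]$. The remaining mass is a mixture of the measures $\nu^\infty_{k'}$ with $k'\le k$.

Let $Y^*=\int g_k\,d\nu_k^\infty\ge0$ be the value of the rule's move. We have $g_k\le g_k(k)\le\varepsilon(k-v_L)$ on $[v_L,k]$. Taking $v=\ell$ in the definition of $d_k$ gives $d_k(\nu)\ge\theta\ell-\eta$. Therefore

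$$Y_k(\nu)\le\theta\varepsilon(k-v_L)+(1-\theta)Y^*-\varepsilon(\theta\ell-\eta)\le Y^*-\varepsilon\,[\theta(v_L-\eta)-\eta]<Y^*.$$

This contradicts optimality.

*Step 4. The formulas.* If $v_L=0$, the induction in Step 1 gives $Q_n(k)=k/2$, which proves (a).

For (b), $(1+s)^{-\tau/\Delta}\to e^{-r\tau}$. By (8), with $k$ in place of $v_H$, as $\delta\to1$ and $\delta^n\to0$,

$$Q_n(k)\to\int_0^1\max\{v_L,kx\}\,dx=\frac{k^2+v_L^2}{2k}.\tag{9}$$

The convergence is uniform in $k$ because each $Q_n$ is $\frac12$-Lipschitz. □

### A.5. Proof of Theorem 3

By condition 1, at states $k\le a$ the firm has the objective of the case $\varepsilon=1$. By Theorem 2, it follows the skimming rule there. This settles the case $a=v_H$, so let $a<v_H$. We use $\nu_y$ and $P$ from §A.4.

Take a history with state $k>a$ and $n$ periods left. Let $\bar v$ be the common value of the two suprema in condition 2. Since $\pi(v)\le q(\nu)$, every outcome $\nu$ has maximum regret at least $\bar v-q(\nu)$.

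If $P(y)\le Q_n(a)$, then $y$ is at most the rule's cutoff at state $a$, so $d_a(\nu_y)=0$. Under $\nu_y$ we then have $R(v)\le\max\{v,a\}-P(y)$ for all $v$, and maximum regret is at most $\bar v-P(y)$. So whenever the firm can induce such a $y$, its equilibrium effective price is at least $P(y)$.

Let $\underline q_n$ be the infimum of the equilibrium effective price over histories with state above $a$ and $n$ periods left. Put $u_1=a$, and $u_n=sa+\delta\underline q_{n-1}$ for $n\ge2$. A price that induces a cutoff above $a$ is at least $u_n$. Hence every price $p<u_n$ induces some $y\le a$, with $P(y)=p$ and outcome $\nu_y$. Therefore

$$\underline q_n\ge\min\{u_n,Q_n(a)\}.$$

For finite $T$, induction gives $\underline q_n\ge Q_n(a)$, because $a\ge Q_1(a)$ and $sa+\delta Q_{n-1}(a)\ge Q_n(a)$. For $T=\infty$, the inequality reads $\underline q\ge\min\{sa+\delta\underline q,Q_\infty(a)\}$, which gives the same conclusion.

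The rule's cutoffs are at least those it would use if $v_L=0$, so $Q_T(a)\ge a/2$. The limit follows from (9). □

### A.6. Proof of Theorem 4

*Step 1. The bound.* Fix an equilibrium. Let $\omega\in[0,1]$ be the supremum, over all histories, of maximum regret divided by the state.

At any history, a type's surplus is at most the firm's regret from that type. To see this, suppose she waits $j$ periods and pays $p\le v$. Then $\delta_B^j(v-p)\le v-\delta_S^jp$. If she never buys, her surplus is zero and regret is $v$.

Put $\alpha=1-\delta_B\omega$ and $\beta=s+\delta_S\omega$. At state $k$, consider the deterministic price $p=k\alpha/(\alpha+\beta)$. If $p\le v_L$, charging $v_L$ gives regret at most $k-p$.

Otherwise, let $y>v_L$ be the cutoff that $p$ induces. Types just below $y$ wait, so $y-p\le\delta_B\omega y$. That is, $y\le p/\alpha$. A type who buys generates regret at most $k-p$. A type $v<y$ generates regret at most

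$$sv+\delta_S\omega y\le\beta y\le\beta p/\alpha=k-p.$$

The firm can therefore hold its maximum regret to $k\beta/(\alpha+\beta)$ at every history. Hence $\omega\alpha\le(1-\omega)\beta$. Now

$$\omega\alpha=\omega(1-\omega)+b\omega^2,\qquad(1-\omega)\beta=\omega(1-\omega)+s(1-\omega)^2.$$

So $b\omega^2\le s(1-\omega)^2$, which means $\omega\le w$.

*Step 2. Attainment.* Let $v_L=0$. At state $k$, the firm charges $(1-w)k$. A price $p$ induces the cutoff $y=\min\{k,\,p/(1-\delta_Bw)\}$. An interior cutoff type is indifferent, since $y-p=\delta_Bwy$. Single crossing then makes the consumer's behavior optimal.

Under these strategies the state is multiplied in each period by

$$\gamma=\frac{1-w}{1-\delta_Bw}=\frac1{1+\sqrt{sb}},\qquad\text{and}\qquad(s+\delta_Sw)\gamma=w.$$

By scale invariance, maximum regret at state $k$ is $\omega k$ for some constant $\omega$, and

$$w\le\omega\le\max\{w,(s+\delta_S\omega)\gamma\}.$$

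Since $\delta_S\gamma<1$, this forces $\omega=w$. The highest remaining types approach this regret.

A deviation to the cutoff $y<k$ therefore yields maximum regret

$$\max\{k-(1-\delta_Bw)y,\ (s+\delta_Sw)y\}.$$

The first term decreases in $y$, the second increases, and both equal $wk$ at $y=\gamma k$. The cutoff $k$ yields $(s+\delta_Sw)k>wk$. So no deviation is profitable. □
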